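\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

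\begin{document}

\title{The Optimal Rate for Strongly Convex\\ Stochastic Optimization on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic optimization over the simplex or the $\ell_1$ ball is usually analyzed in the $\ell_1$ norm. For objectives that are strongly convex in this norm, the best known error after $T$ stochastic gradients in dimension $d$ is $\Ocal(\log(d)/T)$, while the known lower bound is $\Omega(1/T)$. The dimension factor disappears in several closely related settings, so it could plausibly be a defect of existing algorithms. We show that neither bound is tight: the minimax rate is
\[
\Theta\left(\frac{\log d}{T\sqrt{\log\log d}}\right).
\]
The upper bound holds on every convex domain. It is proved by minimax duality, and uses the fact that a strongly convex function cannot be small on many points with nearly disjoint supports. The lower bound holds on the simplex, applies to all randomized algorithms, and persists for arbitrarily large $T$. The two bounds also match in the strong convexity parameter and the second moment of the gradients.
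\end{abstract}

\section{Introduction}

Many learning problems ask for a mixture of $d$ base predictors, or for a linear predictor of bounded $\ell_1$ norm. In these problems each coordinate of a stochastic gradient is of moderate size, but its Euclidean norm can grow like $\sqrt d$. One therefore measures predictors in $\ell_1$ and gradients in $\ell_\infty$. For a convex objective and gradients of size $G$, mirror descent then has error $\Ocal(G\sqrt{\log(d)/T})$ after $T$ steps \cite{NJLS09}.

Faster rates are possible when the objective $F$ is $\lambda$-strongly convex. In the Euclidean norm the optimal rate is $\Theta(G^2/\lambda T)$, whatever the dimension \cite{ABRW12,HK14,RSS12}. For general norms, Juditsky and Nesterov \cite{JN14} gave a multistage method whose guarantee contains an additional constant, determined by a prox-function for the norm. In $\ell_1$, their main non-Euclidean example, the guarantee is
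\begin{equation}\label{eq:jn}
\Ocal\left(\frac{G^2\log d}{\lambda T}\right).
\end{equation}
As far as we know, \eqref{eq:jn} has not been improved, and no lower bound beyond $\Omega(G^2/\lambda T)$ has been proved for this problem.

There are good reasons to doubt that the $\log d$ is needed. Suppose that $F$ is the mean of Lipschitz, strongly convex losses, and that each sampled loss is revealed in full. Then empirical risk minimization has error $\Ocal(G^2/\lambda T)$, by a stability argument that works in every norm \cite{SSSS09}. Gradients alone give the same rate if $F$ is strongly convex relative to a \emph{known} regularizer, such as the entropy \cite{Lu19}. In effect, $F$ is a perfect regularizer for itself, and the question is how much a first-order method must pay for not knowing it.

We determine this price up to a universal constant:
\begin{itemize}
\item We show that on every convex domain, some algorithm has expected error
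\[
\Ocal\left(\frac{G^2}{\lambda T}\cdot\frac{\log d}{\sqrt{\log\log d}}\right).
\]
Thus \eqref{eq:jn} is not the minimax rate, and the prox-function constant does not characterize the difficulty of the problem.
\item We prove a matching lower bound on the simplex and on the $\ell_1$ ball. In particular, no dimension-free $\Ocal(1/T)$ rate exists, and $\log d$ cannot be replaced by any smaller power of $\log d$. The bound covers horizons from polylogarithmic in $d$ to arbitrarily large.
\end{itemize}
These are statements about oracle complexity. The algorithm in the upper bound comes from a minimax theorem, and we do not claim that it is computationally efficient.

Several earlier techniques enter the proofs. Reducing a worst-case guarantee to a Bayesian one is well established in online learning \cite{AABR09,BDKP15}, as is tracking a posterior mean with a convex potential \cite{LS19}. To avoid a $\log T$ factor we use the suffix averaging argument of Rakhlin, Shamir and Sridharan \cite{RSS12}: bound the distance to the optimum at the start of a suffix, and sum the errors over that suffix only. The lower bound uses a function whose gradient exposes one new direction at a time \cite{CDHS20}, an oracle that exposes it only with small probability \cite{ACDFSW23}, and smoothing by infimal convolution \cite{GN15}. Among related results, the strongly convex lower bounds of \cite{ABRW12,JN14} concern Euclidean strong convexity. The near-optimality of mirror descent in general geometries \cite{SST11} concerns online learning with Lipschitz convex losses, and does not settle the present question.

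\section{Preliminaries}\label{sec:prelim}

Vectors are written in bold, and $z_{t,k}$ is coordinate $k$ of $\bz_t$. We write $(x)_+=\max\{x,0\}$, and $\Delta_d$ for the probability simplex in $\reals^d$. Logarithms are natural unless a base is shown.

Let $\Wcal\subset\reals^d$ be compact and convex. A function $F:\Wcal\to\reals$ is \emph{$\lambda$-strongly convex} in a norm $\norm{\cdot}$ if, for all $\bw,\bw'\in\Wcal$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:sc}
F(\alpha\bw+(1-\alpha)\bw')\le\alpha F(\bw)+(1-\alpha)F(\bw')-\frac\lambda2\alpha(1-\alpha)\norm{\bw-\bw'}^2 .
\end{equation}
The norm is $\ell_1$ unless we say otherwise. Every subgradient $\bg$ of such a function at $\bw$ satisfies
\begin{equation}\label{eq:sub}
F(\bw')\ge F(\bw)+\inner{\bg,\bw'-\bw}+\frac\lambda2\norm{\bw'-\bw}_1^2\qquad\text{for all }\bw'\in\Wcal.
\end{equation}

A \emph{$(\lambda,G)$-instance} on $\Wcal$ consists of a $\lambda$-strongly convex $F$ and an oracle. When queried at $\bw\in\Wcal$, the oracle uses fresh randomness to return a vector $\hat\bg$ such that
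\[
\E[\hat\bg]\text{ is a subgradient of $F$ at $\bw$},\qquad \E\big[\norm{\hat\bg}_\infty^2\big]\le G^2 .
\]
Up to constants, these are the assumptions under which \eqref{eq:jn} is proved in \cite{JN14}. They imply that $F$ is $G$-Lipschitz and has a unique minimizer $\bw^*$. By \eqref{eq:sub}, they also imply that $\Wcal$ has $\ell_1$ diameter at most $2G/\lambda$, and that
\begin{equation}\label{eq:basic}
\frac\lambda2\norm{\bw-\bw^*}_1^2\le F(\bw)-F(\bw^*)\le\frac{G^2}{2\lambda}\qquad\text{for all }\bw\in\Wcal .
\end{equation}

An algorithm knows $\Wcal,\lambda,G$ and $T$. It makes $T$ adaptive, possibly randomized queries in $\Wcal$, and returns a point $\hat\bw\in\Wcal$. Its error is $\E[F(\hat\bw)-F(\bw^*)]$.

The next two sections state the results and explain the arguments. Appendix~\ref{app:proofs} contains the complete proofs.

\section{Improving on the $\log d$ Factor}\label{sec:upper}

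Our first result holds for every domain and every horizon.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. For every $d\ge16$, every compact convex $\Wcal\subset\reals^d$, and all $\lambda,G>0$ and $T\ge1$, there is a randomized algorithm that on every $(\lambda,G)$-instance satisfies
\[
\E[F(\hat\bw)-F(\bw^*)]\le C\,\frac{G^2}{\lambda T}\cdot\frac{\log d}{\sqrt{\log\log d}} .
\]
\end{theorem}

Multistage methods use strong convexity to turn a small error into a small distance from $\bw^*$. We also use a second consequence, which concerns many points at once. For vectors $\bz_1,\ldots,\bz_N$ and $L\ge1$, define the \emph{transient mass}
\[
\tau_L(\bz_1,\ldots,\bz_N)=\frac1N\sum_{t=1}^N\sum_{k=1}^d|z_{t,k}|\,\ind\{|z_{t,k}|>L\nu_k\},
\qquad\text{where }\nu_k=\frac1N\sum_{t=1}^N|z_{t,k}| .
\]
This is the part of a typical $\bz_t$ that lies on coordinates far above their usual size. The next lemma says that points of low objective value have little transient mass.

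\begin{lemma}\label{lem:transient}
Let $F\ge0$ be $1$-strongly convex on $\Wcal$, let $\by_1,\ldots,\by_N\in\Wcal$, and let $\by_0\in\reals^d$. For every integer $j\ge1$ and $L=6\cdot2^j$,
\[
\tau_L(\by_1-\by_0,\ldots,\by_N-\by_0)\le6\sqrt{\frac1j\cdot\frac1N\sum_{t=1}^NF(\by_t)} .
\]
\end{lemma}

To see why, average $1,2,4,\ldots,2^j$ randomly chosen points. Transient mass does not cancel in these averages, so by \eqref{eq:sc} each of the $j$ doublings lowers $F$ by $\Omega(\tau_L^2)$.

The second ingredient bounds the length of a martingale path in $\ell_1$. For $N$ steps and a final norm of order $\rho$, the usual potential argument gives $\Ocal(\rho\sqrt{N\log d})$. The following refinement charges the logarithm mainly to the transient mass.

\begin{lemma}\label{lem:martingale}
Let $\bz_1,\ldots,\bz_{N+1}$ be a martingale in $\reals^d$ with respect to finite $\sigma$-fields $(\Fcal_t)$, and suppose that $\E\norm{\bz_{N+1}}_1^2\le\rho^2$ for some $\rho>0$. Let $\gamma_t\ge0$ be random variables with $\E[\gamma_t^2\mid\Fcal_t]\le1$. For $L\ge1$, put $r=\E[\tau_L(\bz_1,\ldots,\bz_N)]$ and $n=1+\log(1+d)$. Then
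\[
\E\sum_{t=1}^N\gamma_t\norm{\bz_{t+1}-\bz_t}_1\le\sqrt N\left(11L^2\rho+5\sqrt{n\rho\,(r+\rho/L)}\right).
\]
\end{lemma}

\begin{proof}[Proof Sketch of \thmref{thm:upper}]
Take $\lambda=G=1$. By minimax duality, we may assume that the instance is drawn from a known prior. The algorithm queries the posterior mean $\by_t$ of $\bw^*$. These points form a martingale, and
\[
\E[F(\by_t)-F(\bw^*)]\le\E\inner{\hat\bg_t,\by_t-\bw^*}=\E\inner{\hat\bg_t,\by_t-\by_{t+1}} .
\]
Let $\epsilon_N$ be the average error over rounds $N,\ldots,2N-1$, and let $\rho$ bound the distance to $\bw^*$ at round $N$. Apply both lemmas with $L$ a small power of $\log d$. This gives
\[
\epsilon_N=\Ocal\left(\sqrt{\kappa/N}\,(\rho+\sqrt{\epsilon_N})\right),\qquad \kappa=\Theta\left(\log d/\sqrt{\log\log d}\right).
\]
Since we may take $\rho^2=\Ocal(\epsilon_{N/2})$, induction yields $\epsilon_N=\Ocal(\kappa/N)$.
\end{proof}

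\section{A Matching Lower Bound}\label{sec:lower}

We next show that the rate in \thmref{thm:upper} is exact, including its iterated logarithm.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\Wcal$ be a compact convex set that contains $\Delta_d$ and lies in the unit $\ell_1$ ball. Suppose that $G\ge\lambda\log^6d$ and $T\ge(G/\lambda)^2\log d$. Then for every randomized algorithm there is a $(\lambda,G)$-instance on which
\[
\E[F(\hat\bw)-F(\bw^*)]\ge c\,\frac{G^2}{\lambda T}\cdot\frac{\log d}{\sqrt{\log\log d}} .
\]
\end{theorem}

The condition on $T$ describes the range where $G^2\log(d)/\lambda T$ is at most the convex rate $G\sqrt{\log(d)/T}$. Some condition on $G/\lambda$ is also needed. Applying \lemref{lem:transient} to the vertices of $\Delta_d$, with $\by_0=\mathbf 0$, shows that no instance exists unless $G=\Omega(\lambda\log d)$. We have not optimized the exponent $6$.

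The hard instance hides a sequence of nested random sets. Put
\[
m=\left\lfloor\frac{\log_2d}{20}\right\rfloor,\qquad K=\left\lceil\sqrt{\log m}\right\rceil,\qquad M=Km .
\]
Fix $K$ disjoint groups of coordinates $S^1_0,\ldots,S^K_0$, each of size $2^m\lfloor d/(K2^m)\rfloor$. Independently in each group $q$, and successively for $l=1,\ldots,m$, let $S^q_l$ be a uniformly random half of $S^q_{l-1}$. Let $\bu^q_l\in\Delta_d$ be the uniform distribution on $S^q_l$. We number the $M$ halvings by $i=(q-1)m+l$, and define
\[
\bs_i=\ind_{S^q_l}-\ind_{S^q_{l-1}\setminus S^q_l},\qquad
\bv_i=\bu^q_l-\bu^q_{l-1}=\frac{\bs_i}{|S^q_{l-1}|} .
\]
The vectors $\bs_i$ are orthogonal, $\norm{\bs_i}_\infty=\norm{\bv_i}_1=1$, and $\inner{\bs_i,\bv_{i'}}=\ind\{i=i'\}$. The partial sums of the $\bv_i$ concentrate one unit of mass in the first group, then one unit in the second, and so on.

On the span of the $\bv_i$, the objective will be the following function of the coefficients.

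\begin{lemma}\label{lem:chain}
For all sufficiently large $d$, there is a differentiable $\chi:\reals^M\to[0,\infty)$, not depending on the random sets, with these properties.
\begin{enumerate}
\item[(a)] It is $\frac1{55}$-strongly convex in the norm $|\bc|=\norm{\sum_ic_i\bv_i}_1$.
\item[(b)] Its gradient is $M^3$-Lipschitz in $\ell_2$, and $|\partial_i\chi(\bc)|\le M^3(|c_i|+1)$ for all $i$.
\item[(c)] Let $0\le j<M$ and suppose that $c_i=0$ for all $i>j$. Then $|\partial_{j+1}\chi(\bc)|\le10K^2$, and $\partial_i\chi(\bc)=0$ for all $i>j+1$. If also $j\le M/4$, then $\chi(\bc)\ge4K^2$.
\item[(d)] Some $\bc^\circ$ with $1\ge c^\circ_1\ge\cdots\ge c^\circ_M\ge0$ has $\chi(\bc^\circ)\le K^2+2$.
\end{enumerate}
\end{lemma}

The choice of $K$ balances two costs of strong convexity. The unit of mass being concentrated can be at any of $M$ stages, which costs about $\log M$. The mass already concentrated has norm up to order $K$, which costs about $K^2$. Using $K\approx\sqrt{\log M}$ groups therefore makes the chain $K$ times longer at no extra cost in order.

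\begin{proof}[Proof Sketch of \thmref{thm:lower}]
Suppose that the algorithm knows $\bs_1,\ldots,\bs_j$. After its large coordinates are clipped, its query is nearly orthogonal to all later $\bs_i$. By part (c), the unknown part of the gradient is then essentially a multiple of $\bs_{j+1}$, of size $\Ocal(K^2)$. The oracle shows this part with probability $p=\Theta(M/T)$, multiplied by $1/p$. With constant probability, the algorithm learns at most $M/4$ of the halvings and has error $\Omega(K^2)$. The second moment is $G^2=\Theta(K^4/p)$, so the error is of order $G^2p/K^2=\Theta(G^2m/KT)$, as required.
\end{proof}

\section{Discussion}

We have determined the minimax rate of stochastic first-order optimization for objectives that are strongly convex in $\ell_1$. Almost all of the $\log d$ factor in the known upper bound is unavoidable, and the possible saving is exactly of order $\sqrt{\log\log d}$.

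Three questions remain. First, it would be useful to have an explicit, efficient algorithm attaining \thmref{thm:upper}. Second, the oracle in \thmref{thm:lower} has bounded second moment but occasionally returns large vectors. We do not know whether the rate changes if $\norm{\hat\bg}_\infty\le G$ is required almost surely. Third, both lemmas of Section~\ref{sec:upper} work coordinate by coordinate, and we do not know whether they have analogues for the trace norm.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary Facts}

Both bounds use a shifted entropy. For $a>0$, let
\[
\psi_a(z)=\int_0^{|z|}\log(1+u/a)\,du .
\]
Then $\psi_a'(0)=0$, $\psi_a''(z)=1/(|z|+a)$, and $0\le\psi_a(z)\le|z|\log(1+|z|/a)$. By Cauchy--Schwarz, the second derivative of $\sum_k\psi_a(x_k)$ in a direction $\bz$ satisfies
\begin{equation}\label{eq:entropy}
\sum_k\frac{z_k^2}{|x_k|+a}\ge\frac{\norm{\bz}_1^2}{\sum_k(|x_k|+a)} .
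\end{equation}
These facts immediately give the following lemma.

\begin{lemma}\label{lem:Psi}
For $r>0$, let $\Psi_r(\bx)=2r\sum_{k=1}^d\psi_{r/d}(x_k)$. On the ball $\norm{\bx}_1\le r$, the function $\Psi_r$ is nonnegative and $1$-strongly convex, and
\[
\norm{\nabla\Psi_r(\bx)}_\infty\le2r\log(1+d),\qquad
\norm{\nabla\Psi_r(\bx)-\nabla\Psi_r(\bx')}_\infty\le2d\norm{\bx-\bx'}_\infty .
\]
\end{lemma}

We also need two standard properties of infimal convolution.

\begin{lemma}\label{lem:infconv}
For $i=1,2$, let $f_i$ be continuous and $(1/A_i)$-strongly convex on a closed convex set $\Xcal_i$, in a common norm. Assume that $\Xcal_1$ is compact. Then
\[
f(\bx)=\min\{f_1(\bx_1)+f_2(\bx_2):\ \bx_1+\bx_2=\bx,\ \bx_i\in\Xcal_i\}
\]
is $1/(A_1+A_2)$-strongly convex on $\Xcal_1+\Xcal_2$. If $\bg$ is a subgradient of $f_1$ at $\bx_1$ and of $f_2$ at $\bx_2$, then $f(\bx_1+\bx_2)=f_1(\bx_1)+f_2(\bx_2)$, and $\bg$ is a subgradient of $f$ at $\bx_1+\bx_2$.
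\end{lemma}

\begin{proof}
For the first claim, apply \eqref{eq:sc} to optimal decompositions of two points, and use
\begin{equation}\label{eq:split}
\frac{\norm{\bz_1}^2}{A_1}+\frac{\norm{\bz_2}^2}{A_2}\ge\frac{\norm{\bz_1+\bz_2}^2}{A_1+A_2} .
\end{equation}
For the second claim, add the two subgradient inequalities.
\end{proof}

\subsection{Proof of \lemref{lem:transient}}

We use random averages, as in Maurey's empirical method \cite{Pis81}. Let $\bar\by$ be the mean of $\by_1,\ldots,\by_N$. Let $Y_i$ be the average of $2^i$ independent uniform draws from this list, and put $e_i=\E\norm{Y_i-\bar\by}_1$. If $Y_i'$ is an independent copy of $Y_i$, then $Y_{i+1}$ has the law of $(Y_i+Y_i')/2$. Hence $e_{i+1}\le e_i$. By \eqref{eq:sc} and Jensen's inequality,
\[
\E F(Y_{i+1})\le\E F(Y_i)-\frac18\E\norm{Y_i-Y_i'}_1^2\le\E F(Y_i)-\frac{e_i^2}8 .
\]
Summing over $i=0,\ldots,j-1$ and using $F\ge0$ gives
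\begin{equation}\label{eq:ej}
e_j^2\le\frac8j\cdot\frac1N\sum_{t=1}^NF(\by_t).
\end{equation}

It remains to show that $\tau_L\le2e_j$. Fix a coordinate $k$ and put $q=2^j$, so that $L=6q$. Let $Z_1,\ldots,Z_q$ be independent uniform draws from $(y_{t,k}-y_{0,k})_{t\le N}$. Write
\[
\nu=\E|Z_1|,\qquad p=\Pr(|Z_1|>L\nu),\qquad \tau=\E\big[|Z_1|\ind\{|Z_1|>L\nu\}\big].
\]
Then $p\le1/L$ and $p\nu\le\tau/L$. Let $E_i$ be the event that $i$ is the only index with $|Z_i|>L\nu$. The sum $S=\sum_l(Z_l-\E Z_l)$ satisfies $|S|\ge|Z_i|-\sum_{l\ne i}|Z_l|-q\nu$. By independence,
\[
\E[|S|\ind_{E_i}]\ge(1-p)^{q-1}\tau-2qp\nu\ge\left(1-\frac{3q}L\right)\tau=\frac\tau2 .
\]
The events $E_1,\ldots,E_q$ are disjoint, so $\E|S/q|\ge\tau/2$. Summing over $k$ gives $e_j\ge\tau_L/2$. The lemma follows from \eqref{eq:ej} and $2\sqrt8\le6$.

\subsection{Proof of \lemref{lem:martingale}}

Put $\delta_{t,k}=z_{t+1,k}-z_{t,k}$, $\mu_{t,k}=\min\{|\delta_{t,k}|,|z_{t,k}|\}$ and $X_t=\norm{\bz_t}_1$. All reals $z,\delta$ satisfy $|z+\delta|-|z|\ge|\delta|-2\min\{|\delta|,|z|\}$. Therefore
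\begin{equation}\label{eq:decomp}
\norm{\bz_{t+1}-\bz_t}_1\le(X_{t+1}-X_t)+2\sum_k\mu_{t,k}.
\end{equation}
The process $X_t$ is a nonnegative submartingale. Hence $\E X_t\le\rho$ for all $t$, and
\[
\sum_t\E(X_{t+1}-X_t)^2=\E X_{N+1}^2-\E X_1^2-2\sum_t\E[X_t(X_{t+1}-X_t)]\le\rho^2 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:part0}
\E\sum_t\gamma_t(X_{t+1}-X_t)\le\rho\sqrt N .
\end{equation}

We split the remaining terms of \eqref{eq:decomp} using the thresholds
\[
h_{t,k}=a+\frac{L^2}N\sum_{s\le t}|z_{s,k}|\quad(t\le N),\qquad h_{N+1,k}=h_{N,k},\qquad a=\frac\rho d .
\]
They are adapted and nondecreasing in $t$, and $\E\sum_kh_{t,k}\le2L^2\rho$. We will twice use the following observation. If $\phi$ is convex and continuously differentiable, and $\phi''\ge\sigma$ on $(-2|z|,2|z|)$, then
\begin{equation}\label{eq:taylor}
\phi(z+\delta)-\phi(z)-\phi'(z)\delta\ge\frac\sigma2\min\{|\delta|,|z|\}^2 .
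\end{equation}
Indeed, the left side does not increase when $\delta$ is shrunk to length $\min\{|\delta|,|z|\}$, and Taylor's theorem then applies.

\paragraph{Coordinates below the threshold.}
Let $\phi_h(z)=\min_{u\ge h}(u+z^2/4u)$. This equals $h+z^2/4h$ for $|z|\le2h$, and $|z|$ otherwise. It is convex and continuously differentiable in $z$, nondecreasing in $h$, and lies between $0$ and $|z|+h$. By \eqref{eq:taylor} and the martingale property,
\begin{align*}
\E\left[\frac{\mu_{t,k}^2}{4h_{t,k}}\ind\{|z_{t,k}|\le h_{t,k}\}\right]
&\le\E[\phi_{h_{t,k}}(z_{t+1,k})-\phi_{h_{t,k}}(z_{t,k})]\\
&\le\E[\phi_{h_{t+1,k}}(z_{t+1,k})-\phi_{h_{t,k}}(z_{t,k})].
\end{align*}
The sum over $t$ and $k$ telescopes to at most $\rho+2L^2\rho\le3L^2\rho$. Also $\E\sum_{t,k}\gamma_t^2h_{t,k}\le2L^2\rho N$, because $h_{t,k}$ is $\Fcal_t$-measurable. Cauchy--Schwarz now gives
\begin{equation}\label{eq:part1}
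\E\sum_{t,k}\gamma_t\mu_{t,k}\ind\{|z_{t,k}|\le h_{t,k}\}\le\sqrt{2L^2\rho N\cdot12L^2\rho}\le5L^2\rho\sqrt N .
\end{equation}

\paragraph{Coordinates above the threshold.}
If $|z|>a$, then $\psi_a''\ge1/(3|z|)$ on $(-2|z|,2|z|)$. Applying \eqref{eq:taylor} to $\psi_a$ and telescoping,
\[
\E\sum_{t,k}\frac{\mu_{t,k}^2}{6|z_{t,k}|}\ind\{|z_{t,k}|>h_{t,k}\}
\le\E\left[X_{N+1}\log\left(1+\frac{dX_{N+1}}\rho\right)\right]\le n\rho .
\]
The last step uses $\log(1+dx)\le\log(1+d)+x$ for $x\ge0$.

Next, fix $k$ and consider the times $t\le N$ at which $h_{t,k}<|z_{t,k}|\le L\nu_k$. If there are any, the last one satisfies $\sum_{s\le t}|z_{s,k}|\le N\nu_k/L$, by the definition of $h_{t,k}$. So the sum of $|z_{t,k}|$ over these times is at most $N\nu_k/L$. The times with $|z_{t,k}|>L\nu_k$ are counted by $\tau_L$. Since $\E\sum_k\nu_k\le\rho$, we obtain
\[
\E\sum_{t,k}\gamma_t^2|z_{t,k}|\ind\{|z_{t,k}|>h_{t,k}\}
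\le\E\sum_{t,k}|z_{t,k}|\ind\{|z_{t,k}|>h_{t,k}\}\le N(r+\rho/L).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:part2}
\E\sum_{t,k}\gamma_t\mu_{t,k}\ind\{|z_{t,k}|>h_{t,k}\}\le\sqrt{6n\rho N(r+\rho/L)} .
\end{equation}
Multiply \eqref{eq:decomp} by $\gamma_t$, sum over $t$, and apply \eqref{eq:part0}, \eqref{eq:part1} and \eqref{eq:part2}. This proves the lemma.

\subsection{Proof of \thmref{thm:upper}}

Replacing $F(\bw)$ by $(\lambda/G^2)F(G\bw/\lambda)$ and rescaling the domain, we may assume that $\lambda=G=1$. We also subtract a constant from each objective so that $F(\bw^*)=0$. Put
\[
n=1+\log(1+d),\qquad j=\left\lceil\frac{\log_2n}8\right\rceil,\qquad L=6\cdot2^j,\qquad\kappa=\frac n{\sqrt j} .
\]
Since $\kappa=\Ocal(\log d/\sqrt{\log\log d})$, it suffices to achieve error $\Ocal(\kappa/T)$. Note that $\kappa\ge\sqrt n\ge1$, that $L^2\le144n^{1/4}\le144\sqrt\kappa$, and that $n/L\le\kappa$.

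\paragraph{Reduction to a known prior.}
Let $\xi=1/(6T)$, and fix a finite $\xi$-net of $\Wcal$ in $\ell_1$, consisting of points of $\Wcal$. Quantize an oracle answer $\hat\bg$ as follows. If $\norm{\hat\bg}_\infty>1/\xi$, set $\tilde\bg=\mathbf0$. Otherwise obtain $\tilde\bg$ by rounding each coordinate toward zero, to a multiple of $\xi$. Then $\tilde\bg$ takes finitely many values, $\norm{\tilde\bg}_\infty\le\norm{\hat\bg}_\infty$, and $\E\norm{\tilde\bg-\hat\bg}_\infty\le2\xi$.

Let $\mathcal A$ be the set of deterministic algorithms that see only quantized answers, and whose queries and output lie in the net. This set is finite, and each instance defines a vector of errors in $\reals^{\mathcal A}$. Suppose that for every finitely supported prior on instances, some member of $\mathcal A$ has average error at most $\epsilon$. Then the convex hull of the error vectors is disjoint from the open convex set $(\epsilon,\infty)^{\mathcal A}$. A separating hyperplane has a nonnegative normal, which we normalize to a distribution on $\mathcal A$. Drawing an algorithm from this distribution gives error at most $\epsilon$ on every instance.

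We may therefore fix a finitely supported prior. All expectations below include the draw of the instance.

\paragraph{The algorithm for a given prior.}
Let $\Fcal_t$ be generated by $\tilde\bg_1,\ldots,\tilde\bg_{t-1}$, and let $\by_t=\E[\bw^*\mid\Fcal_t]\in\Wcal$. In round $t$, query a net point $\bw_t$ within distance $\xi$ of $\by_t$. Put $\gamma_t=\norm{\tilde\bg_t}_\infty$, so that $\E[\gamma_t^2\mid\Fcal_t]\le1$. The objective is $1$-Lipschitz and $\Wcal$ has diameter at most $2$. Hence
\begin{align}
\E F(\by_t)&\le\xi+\E\inner{\hat\bg_t,\bw_t-\bw^*}
\le6\xi+\E\inner{\tilde\bg_t,\by_t-\bw^*}\notag\\
&=\frac1T+\E\inner{\tilde\bg_t,\by_t-\by_{t+1}}
\le\frac1T+\E\big[\gamma_t\norm{\by_{t+1}-\by_t}_1\big].\label{eq:onestep}
\end{align}
The equality follows by conditioning on $\Fcal_{t+1}$.

\paragraph{Induction over suffixes.}
For each power of two $N$ with $2N-1\le T$, let
\[
\epsilon_N=\frac1N\sum_{t=N}^{2N-1}\E F(\by_t).
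\]
Suppose that $\E\norm{\bw^*-\by_N}_1^2\le\rho^2$ with $\rho>0$. The sequence $(\by_t-\by_N)_{t=N}^{2N}$ is a martingale, and $\E\norm{\by_{2N}-\by_N}_1^2\le\rho^2$ by Jensen's inequality. Apply \lemref{lem:transient} to each realization of $F$ and of $\by_N,\ldots,\by_{2N-1}$. After taking expectations, the transient mass is at most $6\sqrt{\epsilon_N/j}$. Thus \eqref{eq:onestep} and \lemref{lem:martingale} give
\begin{align}
\epsilon_N&\le\frac1T+\frac1{\sqrt N}\left(11L^2\rho+5\sqrt{\kappa\rho\,(6\sqrt{\epsilon_N}+\rho)}\right)\notag\\
&\le\frac\kappa N+C_1\sqrt{\frac\kappa N}\,\big(\rho+\sqrt{\epsilon_N}\big)\label{eq:recursion}
\end{align}
for a universal constant $C_1$.

Let $A=(1+5C_1)^2$. We claim that $\epsilon_N\le A\kappa/N$. For $N=1$ this follows from \eqref{eq:basic}. Now let $N\ge2$ and assume the claim for $N/2$. For $s<N$, we have $\by_N-\by_s=\E[\bw^*-\by_s\mid\Fcal_N]$. The triangle inequality, Jensen's inequality and \eqref{eq:basic} imply
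\[
\E\norm{\bw^*-\by_N}_1^2\le4\,\E\norm{\bw^*-\by_s}_1^2\le8\,\E F(\by_s).
\]
Averaging over $s=N/2,\ldots,N-1$ shows that we may take $\rho^2=16A\kappa/N$. Writing $x=N\epsilon_N/\kappa$, \eqref{eq:recursion} becomes
\[
x\le1+C_1(4\sqrt A+\sqrt x).
\]
If $x>A$, this gives $x\le(1+5C_1)\sqrt x$ and hence $x\le A$, a contradiction. The claim follows.

Finally, take the largest admissible $N$, which exceeds $T/4$. Return a net point within distance $\xi$ of $\frac1N\sum_{t=N}^{2N-1}\by_t$. This algorithm belongs to $\mathcal A$, and by convexity its average error is at most $\xi+4A\kappa/T=\Ocal(\kappa/T)$.

\subsection{Proof of \lemref{lem:chain}}

We take $d$ large enough that $K\ge2$, $M>10K^2$ and $\log(1+M)\le2\log m\le2K^2$.

Let $\Mcal=\{\bc:1\ge c_1\ge\cdots\ge c_M\ge0\}$. For $\bc\in\Mcal$, put $\alpha_i=c_i-c_{i+1}$ for $i=0,\ldots,M$, where $c_0=1$ and $c_{M+1}=0$. This identifies $\Mcal$ with the set of probability vectors $(\alpha_0,\ldots,\alpha_M)$. Define
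\begin{align*}
\eta(x)&=\psi_{1/M}(x)+8K^2(x-1/M)_+,\\
\chi_0(\bc)&=\sum_{i=0}^M\eta(\alpha_i)+\frac{K^2}M\norm{\bc}_2^2+\frac1M\sum_{i=1}^Mc_i\qquad(\bc\in\Mcal),\\
\chi(\bc)&=\min_{\bc'\in\Mcal}\left\{\chi_0(\bc')+\frac{M^3}2\norm{\bc-\bc'}_2^2\right\}\qquad(\bc\in\reals^M).
\end{align*}
On $[0,1]$, the function $\eta$ is nonnegative, convex and nondecreasing, with slope at most $10K^2$.

\paragraph{Part (a).}
For $\bz\in\reals^M$, let $V(\bz)=\sum_{i=1}^{M-1}|z_i-z_{i+1}|$. Within one group, dropping the group index, summation by parts gives
\[
\sum_{l=1}^mz_l(\bu_l-\bu_{l-1})=z_m\bu_m-z_1\bu_0+\sum_{l=1}^{m-1}(z_l-z_{l+1})\bu_l .
\]
Each of $|z_1|$ and $|z_m|$ is at most $\frac1m\sum_l|z_l|+\sum_l|z_l-z_{l+1}|$. Summing over the groups,
\[
|\bz|\le3V(\bz)+\frac2m\norm{\bz}_1\le3V(\bz)+\frac{2K}{\sqrt M}\norm{\bz}_2 .
\]
We have $\sum_i(\alpha_i+1/M)\le3$. By \eqref{eq:entropy}, the entropy and quadratic terms of $\chi_0$ therefore have second derivative in direction $\bz$ at least
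\[
\frac{V(\bz)^2}3+\frac{2K^2}M\norm{\bz}_2^2\ge\frac{|\bz|^2}{54} .
\]
The other terms are convex, so $\chi_0$ is $\frac1{54}$-strongly convex in $|\cdot|$. Since $|\bz|\le\sqrt M\norm{\bz}_2$, the function $\frac{M^3}2\norm{\cdot}_2^2$ is $1$-strongly convex in this norm. Now apply \lemref{lem:infconv}.

\paragraph{Part (b).}
The function $\chi$ is a Moreau envelope. Its gradient is therefore $M^3$-Lipschitz and equals $M^3(\bc-\bc')$, where $\bc'\in[0,1]^M$ is the minimizer in its definition.

\paragraph{Part (c).}
Let $\bc'$ be this minimizer, with increments $\alpha'_i$. We claim that
\begin{equation}\label{eq:support}
c'_{j+1}\le\frac{10K^2}{M^3}\qquad\text{and}\qquad c'_i=0\ \text{ for all }i>j+1 .
\end{equation}
This is immediate if $\alpha'_l=0$ for all $l>j$. Otherwise, take any $l>j$ with $\alpha'_l>0$, and let $j\le i<l$. Moving a small amount of mass from $\alpha'_l$ to $\alpha'_i$ is feasible, and lowers $c'_{i+1},\ldots,c'_l$. Because $c_{i+1}=\cdots=c_l=0$, the only term of the minimized expression that can increase is $\eta(\alpha'_i)$. Optimality thus requires its right derivative to satisfy
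\[
\eta'_+(\alpha'_i)\ge\frac1M+M^3c'_{i+1}.
\]
Taking $i=j$ proves the first half of \eqref{eq:support}. It follows that $\alpha'_{j+1}\le10K^2/M^3<1/M$, and so
\[
\eta'_+(\alpha'_{j+1})=\log(1+M\alpha'_{j+1})\le\frac{10K^2}{M^2}<\frac1M .
\]
If $l>j+1$, this contradicts the optimality condition for $i=j+1$. Hence $l=j+1$, which proves the second half.

The statements about $\nabla\chi(\bc)=M^3(\bc-\bc')$ follow from \eqref{eq:support}. If $j\le M/4$, then at most $j+2\le M/2$ of the increments $\alpha'_i$ are nonzero. Therefore
\[
\chi(\bc)\ge8K^2\sum_i(\alpha'_i-1/M)_+\ge4K^2 .
\]

\paragraph{Part (d).}
Let $\bc^\circ$ have all increments equal to $1/(M+1)$. The three terms of $\chi_0(\bc^\circ)$ are at most $\log2$, $K^2$ and $1$, and $\chi(\bc^\circ)\le\chi_0(\bc^\circ)$.

\subsection{Proof of \thmref{thm:lower}}

Throughout, $d$ exceeds a sufficiently large universal constant. Set
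\[
p_0=\min\left\{1,\frac{d^{1/4}}T\right\},\qquad p_1=\frac M{16T},\qquad p_2=\frac1{16T},\qquad
R=\frac{G\sqrt{p_1}}{1254\,\lambda K^2} .
\]
We have $m\le\log d$ and $T\ge(G/\lambda)^2\log d\ge\log^{13}d$. Hence $p_2\le p_1\le p_0$ and $R\le1/(2K)$. We work in the variable $\bx=(\bw-\bw_0)/R$, where $\bw_0=(1/d,\ldots,1/d)$. Every $\bw\in\Wcal$ corresponds to a point with $\norm{\bx}_1\le2/R$. Also put
\[
\beta=\frac1{\lfloor d/(K2^m)\rfloor},\qquad\Gamma=\beta d\le2Kd^{1/20},\qquad
\rho=\min\{2/R,\Gamma\}\ge1,\qquad B=\rho\log^5d .
\]

\paragraph{The objective.}
Let $\Xcal=\{\bx:\norm{\bx}_\infty\le\beta,\ \norm{\bx}_1\le2/R\}$. Every point of $\Xcal$ has $\ell_1$ norm at most $\rho$. For $0\le j\le M$, define
\[
Q_j=\sum_{i\le j}\bv_i\bs_i^\top,\qquad
\bc^j(\bx)=\big(\inner{\bs_1,\bx},\ldots,\inner{\bs_j,\bx},0,\ldots,0\big)\in\reals^M .
\]
The matrix $Q_j$ is symmetric, and has operator norm at most $M$ on both $\ell_1$ and $\ell_\infty$. Note also that $\norm{\bv_i}_\infty\le\beta$. With $\Psi=\Psi_{2M\rho}$, let
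\[
f(\bx)=\Psi(\bx-Q_M\bx)+\chi(\bc^M(\bx))\qquad(\bx\in\Xcal).
\]
Since $|\bc^M(\bz)|=\norm{Q_M\bz}_1$, \lemref{lem:Psi}, \lemref{lem:chain}(a) and \eqref{eq:split} show that $f$ is $\frac1{56}$-strongly convex.

For each $j$ we write $\nabla f=\ba_j+\bb_j+\be_j$, where
\begin{align*}
\ba_j(\bx)&=(I-Q_j)\nabla\Psi(\bx-Q_j\bx)+\sum_{i\le j}\partial_i\chi(\bc^j(\bx))\,\bs_i,\\
\bb_j(\bx)&=\partial_{j+1}\chi(\bc^j(\bx))\,\bs_{j+1}\quad(j<M),\qquad\bb_M(\bx)=\mathbf0,
\end{align*}
and $\be_j$ is the remainder. The map $\ba_j$ depends only on $\bs_1,\ldots,\bs_j$, and $\bb_j$ only on $\bs_1,\ldots,\bs_{j+1}$. Moreover, $\ba_M=\nabla f$ and $\be_M=\mathbf0$. By \lemref{lem:Psi} and \lemref{lem:chain}(b,c), for all $\bx\in\Xcal$,
\begin{equation}\label{eq:sizes}
\norm{\ba_j(\bx)}_\infty\le4M(M+1)\rho\log(1+d)+M^4(\rho+1)\le B,\qquad
\norm{\bb_j(\bx)}_\infty\le10K^2 .
\end{equation}

We extend $f$ to the ball $\norm{\bx}_1\le2/R$. Let $F_0$ be the infimal convolution of $f$ on $\Xcal$ with $B\norm{\cdot}_1+\Psi_{2/R}$ on this ball. By \lemref{lem:infconv}, $F_0$ is $\frac1{57}$-strongly convex. For $\bx$ in the ball, let $\bar\bx\in\Xcal$ be obtained by clipping each coordinate to $[-\beta,\beta]$, and define
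\[
g_k(\bx)=\begin{cases}
\partial_kf(\bar\bx)&\text{if }|x_k|\le\beta,\\
B\,\mathrm{sign}(x_k)+\partial_k\Psi_{2/R}(\bx-\bar\bx)&\text{if }|x_k|>\beta .
\end{cases}
\]
Because $\norm{\nabla f(\bar\bx)}_\infty\le B$, the vector $\bg(\bx)$ is a subgradient of $B\norm{\cdot}_1+\Psi_{2/R}$ at $\bx-\bar\bx$. For the same reason, $\bg(\bx)-\nabla f(\bar\bx)$ is an outward normal to $[-\beta,\beta]^d$ at $\bar\bx$. So $\bg(\bx)$ is also a subgradient of $f$ on $\Xcal$ at $\bar\bx$. By \lemref{lem:infconv}, it is a subgradient of $F_0$ at $\bx$, and
\begin{equation}\label{eq:F0}
F_0(\bx)=f(\bar\bx)+B\norm{\bx-\bar\bx}_1+\Psi_{2/R}(\bx-\bar\bx)\ge\chi(\bc^M(\bar\bx)).
\end{equation}
Our objective is the $\lambda$-strongly convex function
\[
F(\bw)=57\lambda R^2F_0\big((\bw-\bw_0)/R\big).
\]

To bound its minimum, let $\bx^\circ=\sum_ic_i^\circ\bv_i$. This is a convex combination of the partial sums $\sum_{i\le j}\bv_i$, $0\le j\le M$. Within each group $q$, a partial sum has the form $\bu^q_l-\bu^q_0$, and $|S^q_0|\ge d/(2K)$. Thus the coordinates of $\bx^\circ$ sum to zero, are at least $-2K/d$, and have absolute value at most $\beta$. Also $\norm{\bx^\circ}_1\le2K$. Since $R\le1/(2K)$, we have $\bx^\circ\in\Xcal$ and $\bw_0+R\bx^\circ\in\Delta_d$. As $Q_M\bx^\circ=\bx^\circ$,
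\begin{equation}\label{eq:low}
F_0(\bx^\circ)=\chi(\bc^\circ)\le K^2+2 .
\end{equation}

\paragraph{The oracle.}
Given a query $\bx$, let $J$ be the smallest $j$ with $\norm{\be_j(\bar\bx)}_\infty\le d^{-1/8}$. It exists because $\be_M=\mathbf0$. Draw $U$ uniformly from $[0,1]$, and form a vector $\hat\bg_0$ as follows. On coordinates with $|x_k|>\beta$ it equals $g_k(\bx)$, which does not depend on the random sets. On the other coordinates it agrees with
\begin{equation}\label{eq:oracle}
\frac{\ind\{U\le p_0\}}{p_0}\,\ba_J(\bar\bx)+\frac{\ind\{U\le p_1\}}{p_1}\,\bb_J(\bar\bx)+\frac{\ind\{U\le p_2\}}{p_2}\,\be_J(\bar\bx).
\end{equation}
Then $\E\hat\bg_0=\bg(\bx)$. The oracle returns $\hat\bg=57\lambda R\,\hat\bg_0$, whose mean is a subgradient of $F$.

We check its second moment. The coordinates with $|x_k|>\beta$ are bounded by $B+4\log(1+d)/R\le3\log^5(d)/R$. By \eqref{eq:sizes}, the $\ell_\infty$ norms of the three terms in \eqref{eq:oracle} have root mean squares at most
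\[
\frac B{\sqrt{p_0}}\le B+\frac{B\sqrt T}{d^{1/8}}\le\frac{2\log^5d}R+\frac1{\sqrt{p_1}},\qquad
\frac{10K^2}{\sqrt{p_1}},\qquad
\frac{d^{-1/8}}{\sqrt{p_2}}\le\frac1{\sqrt{p_1}} .
\]
Here we used $B\le2Kd^{1/20}\log^5d$ and $1/\sqrt{p_1}=4\sqrt{T/M}$. By Minkowski's inequality,
\[
\sqrt{\E\norm{\hat\bg}_\infty^2}\le57\lambda R\left(\frac{11K^2}{\sqrt{p_1}}+\frac{5\log^5d}R\right)=\frac G2+285\lambda\log^5d\le G .
\]
So every realization of the sets gives a $(\lambda,G)$-instance.

\paragraph{Typical points.}
Call $\bx\in\Xcal$ \emph{$j$-typical} if
\[
|\inner{\bs_i,\bz}|\le d^{3/4}\norm{\bz}_\infty\qquad\text{for all }i>j\text{ and both }\bz\in\{\bx,\ \nabla\Psi(\bx-Q_j\bx)\}.
\]
We use Hoeffding's inequality for sampling without replacement \cite{Hoe63}: a sum of $s$ draws from a finite list of numbers in $[-H,H]$ deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(2sH^2))$. Suppose that $\bz$ is determined by $\bs_1,\ldots,\bs_{i-1}$, and condition on these vectors. Then $\inner{\bs_i,\bz}$ is twice the deviation of such a sum, with $s\le d/2$ and $H=\norm{\bz}_\infty$. Consequently, if $\bx\in\Xcal$ is a function of $\bs_1,\ldots,\bs_j$, then
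\begin{equation}\label{eq:typical}
\Pr(\bx\text{ is not $j$-typical})\le4M\exp(-\sqrt d/4).
\end{equation}

We next show that $\be_j(\bx)$ is small when $\bx$ is $j$-typical. In that case $|\inner{\bs_i,\bx}|\le\Gamma d^{-1/4}$ for all $i>j$, so $\norm{(Q_M-Q_j)\bx}_\infty\le M\Gamma^2d^{-5/4}$. By \lemref{lem:chain}(c),
\begin{align*}
\be_j(\bx)={}&(I-Q_M)\big[\nabla\Psi(\bx-Q_M\bx)-\nabla\Psi(\bx-Q_j\bx)\big]-(Q_M-Q_j)\nabla\Psi(\bx-Q_j\bx)\\
&+\sum_{i=1}^M\big[\partial_i\chi(\bc^M(\bx))-\partial_i\chi(\bc^j(\bx))\big]\bs_i .
\end{align*}
By \lemref{lem:Psi}, typicality and \lemref{lem:chain}(b), these three terms have $\ell_\infty$ norms at most
\[
2M(M+1)\Gamma^2d^{-1/4},\qquad4M^2\Gamma^2d^{-1/4}\log(1+d),\qquad M^4\Gamma d^{-1/4}.
\]
Each is at most $d^{-3/20}$ times a fixed power of $\log d$. Hence $\norm{\be_j(\bx)}_\infty\le d^{-1/8}$. In other words, \emph{if the clipped query is $j$-typical, then $J\le j$}.

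\paragraph{What the algorithm learns.}
Let $U_1,\ldots,U_T$ be the oracle's uniform variables. Call round $t$ \emph{active} if $U_t\le p_0$, and let $j_t$ be the number of rounds $s<t$ with $U_s\le p_1$. By Markov's inequality, with probability at least $1-\frac1{16}-\frac14-\frac1{16}=\frac58$, all of the following hold:
\[
U_t>p_2\text{ for every }t,\qquad j_{T+1}\le M/4,\qquad\text{at most }16d^{1/4}\text{ rounds are active}.
\]
Fix such values of the $U_t$, and fix the algorithm's internal randomness. Only the sets remain random. The answer in an inactive round is a fixed function of the query, and the last term of \eqref{eq:oracle} never appears.

The index $J$ depends on all the sets, and could itself leak information. We handle this by a union bound. Call a sequence $(\iota_t)$, indexed by the active rounds, \emph{admissible} if $\iota_t\in\{0,\ldots,j_t\}$ for each $t$. For each admissible sequence, consider the simulated run in which \eqref{eq:oracle} is evaluated with $\iota_t$ in place of $J$. An answer in this run depends only on the query and on $\bs_1,\ldots,\bs_{j_t}$, together with $\bs_{j_t+1}$ when $U_t\le p_1$. By induction, query $t$ is a function of $\bs_1,\ldots,\bs_{j_t}$. The same holds for the output, which we regard as query $T+1$.

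There are at most $(M+1)^{16d^{1/4}}$ admissible sequences. Apply \eqref{eq:typical} to every active round and to $t=T+1$, in every simulated run. With probability at least
\[
1-(M+1)^{16d^{1/4}}(16d^{1/4}+1)\cdot4M\exp(-\sqrt d/4)\ge\frac45,
\]
each of these clipped queries is $j_t$-typical.

On this event, the true run is one of the simulated runs. To see this, suppose that $J\le j_s$ held in every active round $s<t$. Then the true run agrees up to query $t$ with the simulation that uses these indices, followed by zeros. If round $t$ is active, its clipped query is therefore $j_t$-typical, and so $J\le j_t$ in that round as well.

\paragraph{The error.}
We have shown that with probability at least $\frac58\cdot\frac45=\frac12$, the output $\bx$ has a clipped version $\bar\bx$ that is $j$-typical for some $j\le M/4$. In that case, \eqref{eq:F0}, the convexity of $\chi$ and \lemref{lem:chain}(c) give
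\[
F_0(\bx)\ge\chi(\bc^M(\bar\bx))\ge\chi(\bc^j(\bar\bx))-10K^2\Gamma d^{-1/4}\ge4K^2-1 .
\]
By \eqref{eq:low} and $K\ge2$, this exceeds $F_0(\bx^\circ)$ by at least $2K^2$. Since the error is always nonnegative, averaging over the random sets yields
\[
\E[F(\hat\bw)-F(\bw^*)]\ge57\lambda R^2K^2=\frac{57}{16\cdot1254^2}\cdot\frac{G^2}{\lambda T}\cdot\frac mK .
\]
Some fixed realization of the sets satisfies the same bound. As $m/K=\Omega(\log d/\sqrt{\log\log d})$, the theorem follows.

\end{document}
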